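# Sharp Permutation Complexity Bounds on Out-Sample Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Magdon-Ismail (2010) bounded the generalization error of a hypothesis set by its permutation complexity plus $13\sqrt{\ln(6/\delta)/2n}$. We replace the second term by the deviation of a *single* hypothesis, $\sqrt{2v\ln(C/\delta)/n}$, where $v\le\frac14$ bounds the variance of the loss. The cost is a factor $1+\eta$ and a term of order $\ln(C/\delta)/n$, where $C$ depends only on $\eta>0$. Both leading constants are optimal, one permutation suffices, and the labels may be arbitrarily unbalanced. We also settle that paper's conjecture on centering the permuted labels, and find the exact coefficient that the centered complexity needs.

## 1 Introduction

Let $D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be an *iid* sample from a distribution on $\mathbb R^d\times\{\pm1\}$, and let $\mathcal H$ be a set of $\pm1$-valued hypotheses that is closed under negation.[1] Write $e_{\rm in}(h)$ and $e_{\rm out}(h)$ for the in-sample and out-sample 0-1 errors, and $\bar y$ for the average label. For a uniformly random permutation $\boldsymbol\pi$, put

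$$\mathcal P_{\boldsymbol\pi}=\max_{h\in\mathcal H}\frac1n\sum_{i=1}^n y_{\pi_i}h(\mathbf x_i),\qquad \mathcal P_{\mathcal H}(n,D)=\mathbb E_{\boldsymbol\pi}\mathcal P_{\boldsymbol\pi}.$$

The second quantity is the *permutation complexity* of Magdon-Ismail (2010). The main theorem of that paper states that, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy

$$e_{\rm out}(h)\le e_{\rm in}(h)+\mathcal P_{\mathcal H}(n,D)+13\sqrt{\frac1{2n}\ln\frac6\delta}.\tag{1}$$

Passing to a single permutation adds another term of the same order there. By comparison, a hypothesis fixed in advance, with loss variance $v$, deviates by about $\sqrt{2v\ln(1/\delta)/n}$. Our main result says that, to leading order, a uniform bound needs no more than this on top of the complexity.

Throughout, $\mathcal P$ stands for either $\mathcal P_{\mathcal H}(n,D)$ or $\mathcal P_{\boldsymbol\pi}$. In the second case, probabilities are over both $D$ and $\boldsymbol\pi$.

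**Theorem 1** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $n\ge1$, $\delta\in(0,1)$, $v\in(0,\frac14]$ and $L=\ln(C_\eta/\delta)$. With probability at least $1-\delta$, every $h\in\mathcal H$ with $e_{\rm out}(h)(1-e_{\rm out}(h))\le v$ satisfies*

$$e_{\rm out}(h)\le e_{\rm in}(h)+(1+\eta)\left(\mathcal P+\sqrt{\frac{2vL}{n}}\right)+\frac{C_\eta L}{n}.$$

The choice $v=\frac14$ covers all of $\mathcal H$ and replaces the 13 in (1) by $1+\eta$. For small $v$ the order of the confidence term improves as well.

The difficulty is that $\mathcal P$ fluctuates on the same scale as the term we want, so paying separately for its concentration loses the constant. We bound the generalization error minus the complexity as one random variable. A covering argument reduces this to a Gaussian inequality, which we derive from the transport form of the Blaschke–Santaló inequality.

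The constant $C_\eta$ from our proof is large. The first step of the proof already gives an explicit bound, which improves (1) for every $n$ and $\delta$.

**Theorem 2** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$e_{\rm out}(h)\le e_{\rm in}(h)+\mathcal P+\sqrt{\frac1n\ln\frac3\delta}.$$

For $n=10^4$ and $\delta=0.05$, the last term is $0.020$, against $0.201$ in (1).

**Unbalanced Data.** If $\mathcal H$ contains the constants, then $\mathcal P\ge|\bar y|$, however large $n$ is. Magdon-Ismail asked whether the bias for unbalanced data can be removed, and conjectured a better bound in terms of

$$\mathcal Q=\mathbb E_{\boldsymbol\pi}\left[\max_{h\in\mathcal H}\frac1n\sum_{i=1}^n(y_{\pi_i}-\bar y)h(\mathbf x_i)\right].$$

Let $\widetilde{\mathcal Q}=\mathcal Q/(1-\bar y^2)$, with $\widetilde{\mathcal Q}=1$ if all labels agree.

**Theorem 3** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

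$$e_{\rm out}(h)\le e_{\rm in}(h)+\widetilde{\mathcal Q}+\sqrt{\frac3{2n}\ln\frac2\delta}.$$

This removes the bias: for a VC class, $\widetilde{\mathcal Q}\to0$ whenever both labels have positive probability. The next theorem shows that simply substituting $\mathcal Q$ into (1) gives a false statement, and that the leading constants of Theorem 1 are optimal.

**Theorem 4** *Let $A,B\ge0$.*

*(a) Fix $\mu\in(-1,1)$ and a sequence $r_n\to0$. Suppose that $\max_h(e_{\rm out}-e_{\rm in})\le A\mathcal P+r_n$ holds with probability at least $\frac12$, for all $n$, all $\mathcal H$ and all distributions with $\mathbb Ey=\mu$. Then $A\ge1$. With $\mathcal Q$ in place of $\mathcal P$, the conclusion is $A\ge1/(1-\mu^2)$.*

*(b) Fix $v\in(0,\frac14]$. Suppose that Theorem 1 holds with right side $e_{\rm in}(h)+A\mathcal P+B\sqrt{2vL/n}+CL/n$, where $L=\ln(C/\delta)$ and $C$ is some constant. Then $B\ge1$.*

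**Open Questions.** We do not know whether Theorem 1 holds with $\eta=0$, or whether $C_\eta$ can be made polynomial in $1/\eta$.

### 1.1 Related Work

(i) *Permuted labels.* We know of no earlier improvement of (1), and of no earlier bound in terms of $\mathcal Q$. Tolstikhin *et al.* (2015) study a different permutational complexity for transduction, and remark that the constants in (1) are worse than those of Rademacher bounds. Our arguments do not use the original proof of (1).

(ii) *Single draws.* For the maximum discrepancy, Bartlett *et al.* (2002) obtain the confidence term $3\sqrt{\ln(1/\delta)/2n}$ from bounded differences. Pellegrina (2020) gives variance dependent bounds for one or several draws of Rademacher signs. Maillard and Saumard (2026) prove concentration for one permutation of centered weights. In each case, the fluctuation of the penalty contributes to the leading confidence term.

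(iii) *Averaged, centered weights.* The closest result to Theorem 1 is Theorem 2.1 of Bartlett *et al.* (2005), which has the same form for the fully averaged Rademacher complexity; see also Oneto *et al.* (2013). It rests on the self-bounding property, which Maillard and Saumard (2026) extend to averages over exchangeable weights that sum to zero. For $\mathcal P$, that route would need

$$\mathbb E\mathcal P\le(1+\eta)\mathcal P+O\left(\tfrac1n\ln\tfrac1\delta\right)\quad\text{with probability }1-\delta.$$

This is false. For $\mathcal H=\{\pm1\}$, fair labels and even $n$, the complexity $\mathcal P=|\bar y|$ has mean of order $n^{-1/2}$ and vanishes with probability of order $n^{-1/2}$.

Normalizing a resampling penalty by its mean absolute weight, as in Theorem 3, appears in Fromont (2007) and Arlot *et al.* (2010). There the weights multiply the functions whose deviation is being bounded. In $\mathcal Q$ they multiply $h$, while the deviation concerns $yh$.

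(iv) *Techniques.* Lemma 2 is a two-fold hold-out argument in the spirit of Blum *et al.* (1999) and Wasserman *et al.* (2020). Lemma 4 combines theorems of Hargé (2004), Fathi (2018) and Stam (1959), and concerns a version of the Wills functional (Vitale, 1996). Lemma 5 is Lindeberg's method with a smoothed maximum (Chatterjee, 2005; Chernozhukov *et al.*, 2013). Lemma 6 adapts the growth argument behind the majorizing measure theorem (Talagrand, 2014).

## 2 Sharp Permutation Complexity Uniform Bound

We may take $\mathcal H$ finite. Indeed, the complexities increase with $\mathcal H$, and a violation of any of our upper bounds is witnessed by a finite subset closed under negation. The letter $C$ denotes absolute constants that may change between occurrences. Our concentration tool is the following form of Talagrand's inequality.

**Lemma 1 (Klein and Rio (2005), Theorems 1.1 and 1.2)** *Let $Y=\max_a\sum_i\xi_i(a)$, where the $\xi_i$ are independent centered processes on a finite set and $|\xi_i(a)|\le b$. Put $w=\max_a\operatorname{Var}\sum_i\xi_i(a)+2b\,\mathbb EY$. Then, for $x>0$,*

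$$\mathbb P[|Y-\mathbb EY|\ge x]\le2\exp\left(-\frac{x^2}{2w+3bx}\right).$$

The right side is at most $2e^{-x^2/(4w)}+2e^{-x/(6b)}$, so integration gives

$$\mathbb Ee^{t|Y-\mathbb EY|}\le Ce^{2t^2w}\qquad\text{for }0\le t\le\tfrac1{12b}.\tag{2}$$

If $\xi$ is a sum of independent centered variables, each bounded in absolute value by $\lambda\le1$, then Taylor expansion gives

$$\ln\mathbb Ee^{t\xi}\le C\operatorname{Var}\xi\quad(|t|\le8),\qquad \left|\ln\mathbb Ee^{\xi}-\tfrac12\operatorname{Var}\xi\right|\le C\lambda\operatorname{Var}\xi.\tag{3}$$

### 2.1 Permutation Complexity Given the Labels

Fix $\lambda>0$, and condition on $\mathbf y$ and $\boldsymbol\pi$. The inputs remain independent. We write $\mathbb E_{\mathbf x}$ and $\operatorname{Var}$ for the conditional expectation and variance.

Let $\ell_i(h)=\frac12(1-y_ih(\mathbf x_i))$, and let $e_\pm(h)$ be the error of $h$ given $y=\pm1$ (take $\frac12$ for a label of probability zero). Set $\sigma_i=y_{\pi_i}y_i$ and

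$$X_i(h)=\lambda\big(e_{y_i}(h)-\ell_i(h)\big),\qquad U=\sum_{\sigma_i=1}X_i,\qquad V=\sum_{\sigma_i=-1}X_i,\qquad X=U+V.$$

The processes $U$ and $V$ are independent, centered and odd in $h$, and $|X_i|\le\lambda$. Since $y_{\pi_i}h(\mathbf x_i)=\sigma_i(1-2\ell_i(h))$,

$$\frac\lambda2\sum_iy_{\pi_i}h(\mathbf x_i)=(U-V+m)(h),\qquad m(h)=\lambda\sum_i\sigma_i\left(\tfrac12-e_{y_i}(h)\right).$$

The function $m$ does not depend on the inputs. Closure under negation gives

$$W:=\lambda n\mathcal P_{\boldsymbol\pi}=\max_h(U-V+m)+\max_h(V-U-m),\tag{4}$$

and the two maxima are equal and nonnegative. Finally, let

$$\kappa_t(h)=\ln\mathbb E_{\mathbf x}e^{tX(h)}\ge0,\qquad Z=\max_h(X-\kappa_1).$$

**Lemma 2** *For every $t>0$, $\ \mathbb E_{\mathbf x}\exp\left(\frac12\max_h(tX-\kappa_t)-\frac t2W\right)\le1$.*

**Proof:** Let $a(h)=\frac1t\ln\mathbb E_{\mathbf x}e^{tV(h)}$ and $b(h)=\frac1t\ln\mathbb E_{\mathbf x}e^{tU(h)}$, so that $a+b=\kappa_t/t$. Let $h_1$ maximize $U+m-a$ and let $h_2$ maximize $V-m-b$, breaking ties in a fixed order. By (4),

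$$\begin{aligned}\max_h(X-a-b)&\le(U+m-a)(h_1)+(V-m-b)(h_2)\\&\le W+(V-a)(h_1)+(U-b)(h_2).\end{aligned}$$

As $h_1$ is independent of $V$, we have $\mathbb E_{\mathbf x}e^{t(V-a)(h_1)}=1$. Likewise $\mathbb E_{\mathbf x}e^{t(U-b)(h_2)}=1$. Apply Cauchy–Schwarz. ∎

We next undo the conditioning. Let $\alpha=\mathbb P[y=1]$, let $k$ count the positive labels, and put

$$\Lambda(h)=\ln\mathbb Ee^{\lambda n(e_{\rm out}(h)-e_{\rm in}(h))}.$$

We have $\mathbb E_{\mathbf x}e^{-\lambda ne_{\rm in}(h)}=\theta_+^k\theta_-^{n-k}$, where $\theta_\pm=1-(1-e^{-\lambda})e_\pm(h)$. With $r(h)=\ln(\theta_+/\theta_-)$, the ratio of this conditional expectation to the unconditional one is $e^{r(h)k}/\mathbb Ee^{r(h)k}$. Hence

$$\max_h\big[\lambda n(e_{\rm out}-e_{\rm in})-\Lambda\big]\le Z+\ln R,\qquad R=\max_h\frac{e^{r(h)k}}{\mathbb Ee^{r(h)k}}.\tag{5}$$

**Lemma 3** *We have $\mathbb E\sqrt R\le3$. If $\lambda\le1$ and $e_{\rm out}(1-e_{\rm out})\le v$ on $\mathcal H$, then also*

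$$\mathbb ER^2\le2e^{Cn\lambda^2v},\qquad\mathbb ER\le C(1+n\lambda^2v).$$

**Proof:** Maximizing over all real $r$ shows that $\ln R\le n\,\mathrm{kl}(k/n\,\|\,\alpha)$, where $\mathrm{kl}$ is the binary relative entropy. Chernoff's bound for the two binomial tails gives $\mathbb P[R>u]\le2/u$. Thus $\mathbb E\sqrt R\le\int_0^\infty\min(1,2/u^2)\,du=2\sqrt2$.

For the second part, $|r(h)|\le\lambda$ and $|r(h)|\le2\lambda|e_+-e_-|$. The law of total variance gives $\alpha(1-\alpha)(e_+-e_-)^2\le v$. So $r_0=\max_h|r(h)|$ satisfies $n\alpha(1-\alpha)r_0^2\le4n\lambda^2v$. By Jensen's inequality $R\le e^{r_0|k-n\alpha|}$, and (3) yields $\mathbb ER^2\le M:=2e^{Cn\lambda^2v}$. Finally,

$$\mathbb ER\le\int_0^M\min(1,2/u)\,du+\frac{\mathbb ER^2}M\le3+2\ln\frac M2.\qquad∎$$

**Proof of Theorem 2:** Combining (5), Lemma 2 with $t=1$, and Lemma 3 gives

$$\mathbb E\exp\left(\tfrac12\max_h\big[\lambda n(e_{\rm out}-e_{\rm in}-\mathcal P)-\Lambda\big]\right)\le3$$

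for $\mathcal P=\mathcal P_{\boldsymbol\pi}$. Jensen's inequality in $\boldsymbol\pi$ gives the same for $\mathcal P_{\mathcal H}(n,D)$. By Hoeffding's lemma, $\Lambda\le n\lambda^2/8$. So by Markov's inequality, with probability at least $1-\delta$,

$$\max_h(e_{\rm out}-e_{\rm in})-\mathcal P\le\frac\lambda8+\frac2{\lambda n}\ln\frac3\delta.$$

Take $\lambda=4\sqrt{\ln(3/\delta)/n}$. ∎

### 2.2 Bounding the Out-Sample Error with the Optimal Constant

The factor $\frac12$ in Lemma 2 costs a factor $\sqrt2$ in the confidence term. The next theorem removes it. Let

$$T_{\mathbf y}=\sum_i\max_h\operatorname{Var}X_i(h).$$

**Theorem 5** *For every $\eta>0$ there are $\lambda_0\in(0,1]$ and $T_0$, depending only on $\eta$, such that for all $\mathbf y$ and $\boldsymbol\pi$, all $\lambda\le\lambda_0$ and all $T\ge\max(T_0,T_{\mathbf y})$,*

$$\mathbb E_{\mathbf x}e^{Z-(1+\eta)W}\le e^{\eta T}.$$

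**Proof of Theorem 1:** Assume $\lambda_0\le\eta\le\frac12$. Discard the hypotheses with $e_{\rm out}(1-e_{\rm out})>v$. This preserves closure under negation and does not increase $\mathcal P$. By taking $C_\eta$ large, we may assume that $L$ exceeds any given function of $\eta$. Put

$$v'=\max\left(v,\frac{2L}{n\lambda_0^2}\right),\qquad\lambda=\sqrt{\frac{2L}{nv'}}\le\lambda_0,$$

so that $n\lambda^2v'=2L$.

For every $h$, both $\alpha e_+(1-e_+)$ and $(1-\alpha)e_-(1-e_-)$ are at most $v$. Therefore $\mathbb ET_{\mathbf y}\le4L$. Since $T_{\mathbf y}$ is a sum of independent terms in $[0,1]$, we get $\mathbb Ee^{T_{\mathbf y}}\le e^{8L}$.

Apply (5) and Theorem 5 with $T=2L+T_{\mathbf y}$, followed by Hölder's inequality and Lemma 3:

$$\begin{aligned}&\mathbb E\exp\max_h\big[\lambda n(e_{\rm out}-e_{\rm in}-(1+\eta)\mathcal P_{\boldsymbol\pi})-\Lambda\big]\le e^{2\eta L}\,\mathbb E\big[Re^{\eta T_{\mathbf y}}\big]\\&\qquad\le e^{2\eta L}(\mathbb ER)^{1-2\eta}(\mathbb ER^2)^\eta(\mathbb Ee^{T_{\mathbf y}})^\eta\le e^{C\eta L}.\end{aligned}$$

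Jensen's inequality again extends this to $\mathcal P_{\mathcal H}(n,D)$. By (3), $\Lambda\le(1+C\eta)L$. Hence, with probability at least $1-\delta$,

$$\max_h(e_{\rm out}-e_{\rm in})-(1+\eta)\mathcal P\le(1+C\eta)\frac{2L}{\lambda n}\le(1+C\eta)\left(\sqrt{\frac{2vL}n}+\frac{2L}{n\lambda_0}\right).$$

Rescaling $\eta$ completes the proof. ∎

#### 2.2.1 A Gaussian Inequality

Let $G$ be a standard Gaussian vector in $\mathbb R^q$, with law $\gamma$. Let $\operatorname{Ent}(\xi)$ be the relative entropy of the law of $\xi$ with respect to $\gamma$. We use three published results.

- **Hargé (2004, Theorem 1.1).** If a probability measure $\nu$ has mean zero and a log-concave density with respect to $\gamma$, then $\int\phi\,d\nu\le\int\phi\,d\gamma$ for every convex $\phi$.
- **Fathi (2018, Theorem 1.1).** If $\mathbb E\chi=0$, then any $\xi$ can be coupled with $\chi$ so that $\frac12\mathbb E|\xi-\chi|^2\le\operatorname{Ent}(\xi)+\operatorname{Ent}(\chi)$.
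- **The Shannon–Stam inequality (Stam, 1959).** If $\zeta,\zeta'$ are *iid* with mean zero, then $\operatorname{Ent}((\zeta-\zeta')/\sqrt2)\le\operatorname{Ent}(\zeta)$.

**Lemma 4** *Let $O$ be an orthogonal matrix, let $t_1,\dots,t_N\in\mathbb R^q$, and let $a_j,b_j,c_j$ be reals with $a_j\le b_j+c_j$. Define*

$$\begin{aligned}f(x)&=\max_j\left(\langle t_j,x\rangle-\tfrac12|t_j|^2+a_j\right),\\ g(x)&=\max_j\big(\langle t_j,Ox\rangle+b_j\big)+\max_j\big(-\langle t_j,Ox\rangle+c_j\big).\end{aligned}$$

*Then $\mathbb Ee^{f(G)-g(G)}\le1$.*

**Proof:** By monotone convergence it suffices to treat $g_\epsilon(x)=g(x)+\epsilon|x|^2$ for $\epsilon>0$.

We first decouple $f$ from $g_\epsilon$. Since $g\ge b_1+c_1$, the smooth function $\psi(z)=\mathbb Ee^{-g_\epsilon(G+z)}$ vanishes at infinity. Let $z$ be a maximizer. Then $0=\nabla\psi(z)=\mathbb E[Ge^{-g_\epsilon(G+z)}]$, so

$$d\nu(x)=\psi(z)^{-1}e^{-g_\epsilon(x+z)}\,d\gamma(x)$$

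has mean zero and a log-concave density. The function $\phi(x)=\exp(f(x+z)-\langle z,x\rangle-\frac12|z|^2)$ is convex. Translating by $z$, applying Hargé's theorem and translating back gives

$$\mathbb Ee^{f(G)-g_\epsilon(G)}=\psi(z)\int\phi\,d\nu\le\psi(z)\int\phi\,d\gamma=\psi(z)\,\mathbb Ee^{f(G)}.\tag{6}$$

It remains to bound this product by 1. Let $\xi$ have law proportional to $e^fd\gamma$. Let $\zeta,\zeta'$ be independent with law $\nu$, and put $\chi=O(\zeta-\zeta')/\sqrt2$. Define $f_0(x)=\max_j(\langle t_j,x\rangle+a_j)$.

Completing the square shows that $f(x)\le f_0(x')+\frac12|x-x'|^2$ for all $x,x'$. So the theorems of Fathi and Shannon–Stam give

$$\ln\mathbb Ee^{f(G)}=\mathbb Ef(\xi)-\operatorname{Ent}(\xi)\le\mathbb Ef_0(\chi)+\operatorname{Ent}(\chi)\le\mathbb Ef_0(\chi)+\operatorname{Ent}(\zeta).$$

The function $u\mapsto\mathbb Ef_0(u\chi)$ is convex, and by Jensen's inequality it is minimized at $0$. Using this and then $a_j\le b_j+c_j$,

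$$\mathbb Ef_0(\chi)\le\mathbb Ef_0(\sqrt2\chi)=\mathbb Ef_0\big(O(\zeta+z)-O(\zeta'+z)\big)\le\mathbb Eg(\zeta+z).$$

Therefore $\ln\mathbb Ee^{f(G)}\le\mathbb Eg_\epsilon(\zeta+z)+\operatorname{Ent}(\zeta)=-\ln\psi(z)$. Substitute this into (6). ∎

#### 2.2.2 Replacing the Sample by a Gaussian

Fix $h_1,\dots,h_N\in\mathcal H$, reals $a_j,b_j,c_j$, and $\theta\in\{0,1\}$. With $U_j=U(h_j)$ and $V_j=V(h_j)$, put

$$F=\max_j(U_j+V_j+a_j)-\theta\max_j(U_j-V_j+b_j)-\theta\max_j(V_j-U_j+c_j).$$

Let $\bar F$ be the same function of a centered Gaussian vector that has the covariance of $(U_j,V_j)_{j\le N}$.

**Lemma 5** *If $T\ge T_{\mathbf y}$ and $1\le\beta\le1/\lambda$, then $|\mathbb E_{\mathbf x}F-\mathbb E\bar F|$ and $|\ln\mathbb E_{\mathbf x}e^F-\ln\mathbb Ee^{\bar F}|$ are both at most*

$$C\left(\frac{\ln N}\beta+\beta^2\lambda T\right).$$

**Proof:** Replace each $\max_jz_j$ by $\beta^{-1}\ln\sum_je^{\beta z_j}$. The resulting function $\Phi$ is within $3\beta^{-1}\ln N$ of $F$.

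Fix a value of the argument of $\Phi$. Let $\varphi(s)$ be the value of $\Phi$ after $s\xi$ is added to the $U$-part or to the $V$-part, where $\xi\in\mathbb R^N$, $\|\xi\|_\infty\le2\lambda$ and $0\le s\le1$. The $l$-th derivative of a smoothed maximum is $\beta^{l-1}$ times the $l$-th cumulant of $\pm\xi_j$ under weights proportional to $e^{\beta z_j}$. These weights are at most $e^4$ times their values at $s=0$. Hence

$$|\varphi^{(l)}(s)|\le C\beta^{l-1}\sum_jp_j|\xi_j|^l\qquad(l=1,2,3),$$

where $p$ is the average of the three weight vectors at $s=0$. In particular, $p$ does not depend on $\xi$. It follows that $e^{\varphi(s)-\varphi(0)}\in[1/C,C]$. By Jensen's inequality, the third derivatives of $\varphi$ and of $e^{\varphi-\varphi(0)}$ are at most $C\beta^2\sum_jp_j|\xi_j|^3$ in absolute value.

Now let $\xi$ be one of the independent centered summands, with $\|\xi\|_\infty\le b\le\lambda$ and $\max_j\operatorname{Var}\xi_j=u$. Replace it by $(\xi'+\xi'')/\sqrt2$, where $\xi',\xi''$ are independent copies. The first two moments are unchanged. Apply Taylor's formula conditionally on the other summands. It shows that $\mathbb E\Phi$ changes by at most $C\beta^2bu$, and that $\mathbb Ee^\Phi$ changes by a factor of at most $1+C\beta^2bu$ in either direction.

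Do this for every summand, regard $\xi'/\sqrt2$ and $\xi''/\sqrt2$ as new summands, and repeat. After $r$ rounds, $b=2^{-r/2}\lambda$ and the values of $u$ still sum to at most $T$. The total change in $\mathbb E\Phi$ or $\ln\mathbb Ee^\Phi$ is thus at most $C\beta^2\lambda T\sum_r2^{-r/2}$.

As $r\to\infty$, the argument of $\Phi$ converges in law to the Gaussian vector by the central limit theorem. Both expectations converge, because $\Phi$ is Lipschitz and the coordinates are uniformly sub-Gaussian by Hoeffding's lemma. ∎

#### 2.2.3 Covering the Hypothesis Set

Let $T\ge T_{\mathbf y}$. Define a pseudometric by $\operatorname{dist}(h,h')^2=\operatorname{Var}(X(h)-X(h'))/T$, and write $B(h,\epsilon)$ for its closed balls. For nonempty $A\subseteq\mathcal H$, put

$$\omega(A)=\mathbb E_{\mathbf x}\max_AX\ge0.$$

A *cell* is a set $A\subseteq\mathcal H$ with a center $h_0\in A$. Its three *residuals* are

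$$Y^0=\max_AX-X(h_0),\qquad Y^\pm=\max_{h\in A}\pm\big[(U-V)(h)-(U-V)(h_0)\big].$$

**Lemma 6** *Fix $\eta\in(0,1)$ and $K\ge1$. There is $x_*=x_*(\eta,K)\ge1$ such that the following holds when $\lambda$ is small enough and $T$ is large enough, in terms of $\eta$ and $K$ only. If $\omega(\mathcal H)\le KT$ and $|m|\le KT$, then $\mathcal H$ is covered by at most $e^{x_*T}$ cells such that:*

*(a) on each cell, $m$ and $\operatorname{Var}X$ vary by at most $\eta T$;*

*(b) the maximum $\Delta$ of $|Y-\mathbb E_{\mathbf x}Y|$, over all residuals $Y$ of all cells, satisfies $\mathbb E_{\mathbf x}e^{\Delta/\eta}\le e^{13T}$.*

**Proof:** We start with two estimates. Each holds for fixed $\epsilon\in(0,1]$ and $x\ge1$, once $\lambda$ is small and $T$ is large in terms of $\epsilon,x,K$. We will apply them to a finite list of pairs $(\epsilon,x)$ determined by $\eta$ and $K$.

*Separated points.* Sudakov's minoration (see Talagrand, 2014) says that $N$ centered jointly Gaussian variables at mutual $L^2$ distance at least $a$ have expected maximum at least $a\sqrt{\ln N}/C$. Apply Lemma 5 with $\theta=0$, choosing first $\beta$ large and then $\lambda$ small. We obtain an absolute constant $c\in(0,1]$ such that any $\lceil e^{xT}\rceil$ hypotheses $h_j$ that are $\epsilon$-separated satisfy

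$$\mathbb E_{\mathbf x}\max_jX(h_j)\ge c\,\epsilon\sqrt x\,T.\tag{7}$$

*Small cells.* By Jensen's inequality and oddness, each of $\pm U$ and $\pm V$ has expected maximum at most $\omega(\mathcal H)$. So every residual has mean at most $2KT$. For a cell of radius at most $\epsilon$ about its center, Lemma 1 applies with $b=2\lambda$ and $w\le\epsilon^2T+8\lambda KT\le2\epsilon^2T$.

Let $\Delta'$ be the maximum of $|Y-\mathbb E_{\mathbf x}Y|$ over at most $e^{4xT}$ such residuals, and let $t=2\sqrt x/\epsilon$. Summing (2) gives $\mathbb E_{\mathbf x}e^{t\Delta'}\le Ce^{20xT}\le e^{24xT}$. By Jensen's inequality,

$$\mathbb E_{\mathbf x}\Delta'\le\frac1u\ln\mathbb E_{\mathbf x}e^{u\Delta'}\le12\,\epsilon\sqrt x\,T\qquad(0<u\le t).\tag{8}$$

*The construction.* Put $\rho=c/24$ and $\tau=c\eta/2$. Round $r=0,1,\dots$ starts with at most $e^{x_rT}$ *active* sets $A$, each satisfying $\omega(A)\le(K-r\tau)T$. For round 0, divide $\mathcal H$ by the values of $m$ and $\operatorname{Var}X$ so that (a) holds. This takes at most $(2K/\eta+1)(1/\eta+1)$ sets, so we may take $x_0=1$.

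In round $r$, let $\epsilon_r=\eta/\sqrt{x_r}$. Call a point $h$ of an active set $A$ *heavy* if

$$\omega\big(A\cap B(h,\rho\epsilon_r)\big)>(K-(r+1)\tau)T,$$

and *light* otherwise.

Suppose that $A$ contained $\lceil e^{x_rT}\rceil$ heavy points $h_j$ that are $\epsilon_r$-separated. Let $Y_j^0$ be the residual of $A\cap B(h_j,\rho\epsilon_r)$ with center $h_j$. Since $\max_AX\ge\max_j(X(h_j)+Y^0_j)$, estimates (7) and (8) would give

$$\omega(A)>c\eta T+(K-(r+1)\tau)T-12\rho\eta T=(K-r\tau)T,$$

a contradiction. So a maximal $\epsilon_r$-separated set of heavy points of $A$ has at most $e^{x_rT}$ elements. For each of its elements $h$, output the cell $A\cap B(h,\epsilon_r)$ with center $h$. These cells cover the heavy points.

Next take a maximal $\rho\epsilon_r$-separated set of light points of $A$. By (7) and $\omega(\mathcal H)\le KT$, it has at most $e^{x'T}$ elements, where $x'=(2K/(c\rho\epsilon_r))^2$. For each of its elements $h$, make $A\cap B(h,\rho\epsilon_r)$ active in the next round. These sets cover the light points, and they meet the requirements of round $r+1$ with $x_{r+1}=x_r+x'$.

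Once $(r+1)\tau>K$, every point is heavy. So there are at most $K/\tau+1$ rounds. Round $r$ outputs at most $e^{2x_rT}$ cells, which gives $x_*$. Property (a) is inherited from round 0. For (b), apply (8) to the residuals of each round with $u=1/\eta$, and sum:

$$\mathbb E_{\mathbf x}e^{\Delta/\eta}\le(K/\tau+1)e^{12T}\le e^{13T}.\qquad∎$$

#### 2.2.4 Proof of Theorem 5

Since $W\ge0$, it suffices to prove the bound $e^{C\eta T}$ for $\eta\le\frac16$ and then rescale $\eta$. Assume $\lambda\le\eta$ and $T\ge1$. Let $S=\max_hX$, so that $Z\le S$. Lemma 2 with $t=8$, together with (3) and Jensen's inequality, gives

$$\mathbb E_{\mathbf x}e^{u(S-W)}\le e^{CT}\qquad(0\le u\le4).\tag{9}$$

Put $K=K_0/\eta$, where $K_0$ is a sufficiently large absolute constant.

*Case 1: $\omega:=\omega(\mathcal H)>KT$.* We have

$$Z-(1+\eta)W\le(1+\eta)(S-W)-\eta S.$$

By (2), $\mathbb E_{\mathbf x}e^{-2\eta S}\le C\exp(-2\eta\omega+8\eta^2(T+2\lambda\omega))\le Ce^{T-\eta\omega}$. Cauchy–Schwarz and (9) bound the expectation in the theorem by $e^{CT-K_0T/2}\le1$.

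*Case 2: $m(h)>KT$ for some $h$.* By (4),

$$Z-(1+\eta)W\le(S-W)-2\eta(U-V+m)(h).$$

Cauchy–Schwarz, (3) and (9) give the bound $e^{CT-2K_0T}\le1$.

*Case 3: neither holds.* As $m$ is odd, Lemma 6 applies. Let the cells be $A_j$, with centers $h_j$ and residuals $Y_j^0,Y_j^\pm$. Put

$$a_j=\mathbb E_{\mathbf x}Y^0_j,\qquad b_j=\mathbb E_{\mathbf x}Y_j^++m(h_j),\qquad c_j=\mathbb E_{\mathbf x}Y_j^--m(h_j).$$

Because $U$ and $V$ are independent and centered, Jensen's inequality gives

$$a_j\le\mathbb E_{\mathbf x}\max_{A_j}U+\mathbb E_{\mathbf x}\max_{A_j}V\le\mathbb E_{\mathbf x}\max_{A_j}(U-V)+\mathbb E_{\mathbf x}\max_{A_j}(V-U)=b_j+c_j.$$

Define

$$F=\max_j\left(U_j+V_j-\tfrac12\operatorname{Var}X(h_j)+a_j\right)-\max_j(U_j-V_j+b_j)-\max_j(V_j-U_j+c_j).$$

By (3) and Lemma 6(a), $\kappa_1\ge\frac12\operatorname{Var}X(h_j)-C\eta T$ and $|m-m(h_j)|\le\eta T$ on $A_j$. Evaluating the three maxima in $Z-W$ cell by cell therefore gives

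$$Z-W\le F+3\Delta+C\eta T.\tag{10}$$

The Gaussian counterparts of $(U_j)$ and $(V_j)$ are independent. They can be written as $\langle t'_j,G'\rangle$ and $\langle t''_j,G''\rangle$ for independent standard Gaussian vectors $G',G''$. With $t_j=(t_j',t_j'')$ we have $|t_j|^2=\operatorname{Var}X(h_j)$. Lemma 4 with $O=\operatorname{diag}(I,-I)$ now gives $\mathbb Ee^{\bar F}\le1$. Lemma 5 with $\beta=x_*/\eta$ and $\lambda\le\eta/\beta^2$ then gives $\mathbb E_{\mathbf x}e^F\le e^{C\eta T}$.

Finally, (10) implies

$$Z-W\le(1-6\eta)F+3\Delta+6\eta(S-W)+C\eta T.$$

By Hölder's inequality, Lemma 6(b) and (9),

$$\mathbb E_{\mathbf x}e^{Z-W}\le e^{C\eta T}\big(\mathbb E_{\mathbf x}e^F\big)^{1-6\eta}\big(\mathbb E_{\mathbf x}e^{\Delta/\eta}\big)^{3\eta}\big(\mathbb E_{\mathbf x}e^{2(S-W)}\big)^{3\eta}\le e^{C\eta T}.\qquad∎$$

**Commentary.** (i) Theorems 1 and 2 use only that the signs $y_{\pi_i}$ are independent of the inputs given the labels. They therefore also hold for the bootstrap complexity, and, by Jensen's inequality, for an average over any number of permutations. (ii) The extra $\eta W$ is used only in Cases 1 and 2. (iii) A union bound over a geometric grid of values of $v$ lets each hypothesis use its own variance, at the cost of adding $O(\ln\ln n)$ to $L$.

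### 2.3 Removing the Bias

**Proof of Theorem 3:** Condition on $\mathbf y$, and suppose first that $0<k<n$. Let $w_i=n/k$ if $y_{\pi_i}=1$, and $w_i=n/(n-k)$ otherwise. Then

$$\frac{y_{\pi_i}-\bar y}{1-\bar y^2}=\frac12w_iy_{\pi_i}.$$

Since $y_{\pi_i}=1$ with probability $k/n$, we have, whatever the value of $y_i$,

$$\mathbb E_{\boldsymbol\pi}[w_i1_{\sigma_i=1}]=\mathbb E_{\boldsymbol\pi}[w_i1_{\sigma_i=-1}]=1.\tag{11}$$

Also, the weights of the points that keep their label have a second moment that does not depend on the imbalance:

$$\mathbb E_{\boldsymbol\pi}\sum_{\sigma_i=1}w_i^2=k\cdot\frac nk+(n-k)\cdot\frac n{n-k}=2n.\tag{12}$$

Define

$$U'=\sum_{\sigma_i=1}w_iX_i,\qquad V'=\sum_{\sigma_i=-1}w_iX_i,\qquad m'=\lambda\sum_iw_i\sigma_i\left(\tfrac12-e_{y_i}\right).$$

As in (4), $\lambda n\widetilde{\mathcal Q}=\mathbb E_{\boldsymbol\pi}\max_h(V'-U'-m')$. By (11), $\mathbb E_{\boldsymbol\pi}(V'-m')=X$. Let $h_{\boldsymbol\pi}$ maximize $V'-m'$, breaking ties in a fixed order. Then

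$$\max_hX\le\mathbb E_{\boldsymbol\pi}(V'-m')(h_{\boldsymbol\pi})\le\lambda n\widetilde{\mathcal Q}+\mathbb E_{\boldsymbol\pi}U'(h_{\boldsymbol\pi}).$$

For fixed $\boldsymbol\pi$, the hypothesis $h_{\boldsymbol\pi}$ is independent of $U'$. Hoeffding's lemma gives

$$\mathbb E_{\mathbf x}\exp\Big(U'(h_{\boldsymbol\pi})-\frac{\lambda^2}8\sum_{\sigma_i=1}w_i^2\Big)\le1.$$

By Jensen's inequality in $\boldsymbol\pi$ and (12),

$$\mathbb E_{\mathbf x}\exp\big(\max_hX-\lambda n\widetilde{\mathcal Q}\big)\le e^{n\lambda^2/4}.$$

This also holds for $k\in\{0,n\}$, because $X\le\lambda n$.

Now $\lambda n(e_{\rm out}-e_{\rm in})\le X+\lambda|k-n\alpha|$, and $\mathbb Ee^{\lambda|k-n\alpha|}\le2e^{n\lambda^2/8}$. So, with probability at least $1-\delta$,

$$\max_h(e_{\rm out}-e_{\rm in})-\widetilde{\mathcal Q}\le\frac{3\lambda}8+\frac1{\lambda n}\ln\frac2\delta.$$

Take $\lambda=\sqrt{8\ln(2/\delta)/(3n)}$. ∎

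To see that the bias is gone, suppose that $0<k<n$ and that $\mathcal H$ realizes $N$ dichotomies on the inputs. Then $2\widetilde{\mathcal Q}$ is the expected largest difference between the averages of $h$ on a random $k$-subset and on its complement. The exponential moment bound for sampling without replacement (Hoeffding, 1963) gives

$$\widetilde{\mathcal Q}\le\sqrt{\frac{2\ln N}{\min(k,n-k)}}.$$

For a VC class, $\ln N=O(\ln n)$.

### 2.4 Optimality of the Constants

**Proof of Theorem 4:** (a) Give each label its own set of $n^2$ input points. Draw $y$ with mean $\mu$, and then draw $\mathbf x$ uniformly from the set belonging to $y$. Let $\mathcal H$ realize all sign patterns on these $2n^2$ points.

The hypothesis that is correct exactly on the observed points has $e_{\rm in}=0$ and $e_{\rm out}\ge1-1/n$. On the other hand, $\mathcal P\le1$ and

$$\mathcal Q\le\frac1n\sum_i|y_i-\bar y|=1-\bar y^2,$$

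which tends to $1-\mu^2$ in probability. Let $n\to\infty$.

(b) Let $y$ be a fair sign. Let $x$ be $y$ flipped independently with probability $e$, where $e(1-e)=v$. Take $\mathcal H=\{\pm h\}$ with $h(x)=x$. The losses of $h$ are independent of the labels.

Given $D$, the statistic $\frac1n\sum_iy_{\pi_i}x_i$ has mean $\bar x\bar y$ and variance at most $1/(n-1)$. So, for $n\ge2$, the expectation of $\mathcal P$ given the losses is at most $\mathbb E|\bar y|+(n-1)^{-1/2}\le3/\sqrt n$. Hence $\mathcal P\le6/\sqrt n$ with conditional probability at least $\frac12$.

Fix a small $\delta$, and let $z_\delta$ be the upper $3\delta$-quantile of the standard normal law. By the central limit theorem, $e_{\rm out}(h)-e_{\rm in}(h)>z_\delta\sqrt{v/n}$ with probability tending to $3\delta$. For large $n$, both events therefore occur together with probability greater than $\delta$. Multiplying the assumed bound by $\sqrt n$ and letting $n\to\infty$ forces

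$$z_\delta\sqrt v\le6A+B\sqrt{2v\ln(C/\delta)}.$$

As $\delta\to0$ we have $z_\delta\sim\sqrt{2\ln(1/\delta)}$, so $B\ge1$. ∎

## Footnotes

[1] To avoid measurability questions, $\mathcal H$ is taken to be countable, with maxima read as suprema. The results extend to any set whose members are pointwise limits of sequences from a countable subset. If $\mathcal H$ is not closed under negation, apply them to $\mathcal H\cup-\mathcal H$.
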